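# A Short Proof of the Classification of Exponential Families with Horizon-Independent Optimal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online prediction under logarithmic loss, sequential normalized maximum likelihood (SNML) is minimax optimal for every horizon exactly when it is exchangeable. Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski (2013) proved that, among one-dimensional natural exponential families, this singles out the Gaussian, Gamma and Tweedie 3/2 families. We give a short, self-contained proof of their theorem. We work with the normalizer of a single SNML step, which is an expectation over one outcome. This removes the need for Laplace approximation and reduces the classification to conservation of energy for the equation $u''=-k/u^2$.

## 1. Introduction

In online learning under logarithmic loss, a forecaster who has seen $x^n=(x_1,\dots,x_n)$ announces a density $p(\cdot\mid x^n)$ and then pays $-\ln p(x_{n+1}\mid x^n)$. The *regret* is the excess of the total loss over that of the best distribution in a given model. For a known horizon, normalized maximum likelihood minimizes the worst-case regret (Shtarkov, 1987). When its normalizer is infinite, one conditions on a few initial outcomes and obtains *conditional normalized maximum likelihood*, or CNML (Grünwald, 2007). The SNML strategy needs no horizon, since it plays each round as though it were the last (Takimoto and Warmuth, 2000; Rissanen and Roos, 2007).

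When does this cost nothing? Hedayati and Bartlett (2012a,b) showed that SNML is optimal exactly when it is exchangeable, and that for regular models it is then the Bayesian strategy with Jeffreys prior. Bartlett et al. (2013) determined the one-dimensional exponential families for which this happens.

Their proof goes through the Bayesian strategy. It expands an integral against Jeffreys prior by Laplace's method in the geodesic parameterization, first to fifth and then to seventh order. The coefficients are converted to the mean-value parameterization, one differential equation is substituted into the other, and the classification of Morris (1982) is invoked. Harremoës (2018) gave a second route, which transfers the question to a conjugate family. It relies on the classification of exact saddlepoint approximations (Daniels, 1980; Blæsild and Jensen, 1985).

The proof below uses none of these theorems, and works throughout in the natural parameterization. It rests on two observations. First, exchangeability says that the one-step SNML normalizer does not depend on the past. This normalizer is an expectation over a single outcome, so it can be expanded by taking moments in $1+g+g^2/2+g^3/6$. Second, the two coefficients that matter are, up to simple factors, second derivatives: of $u=(\text{variance})^{-1/3}$ and of the kurtosis. Constancy of the first is an inverse-square law for $u$. Conservation of energy then makes the kurtosis affine in $u$, and constancy of the second says that either the force or the energy vanishes.

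Several ideas come from earlier work. From Bartlett et al. (2013) we keep the plan of comparing two coefficients of a large-sample expansion, the detection of a boundary by a one-sided estimate, and the use of Jeffreys prior to verify the three examples. The symmetry argument in Lemma 1 adapts arguments of that paper and of Hedayati and Bartlett (2012a). The one-step normalizer was studied to first order by Kotłowski and Grünwald (2011) and Ollivier (2015). In related problems about two-sided tests, Bar-Lev, Bshouty and Letac (2002) also arrive at a differential equation that factors, and Bar-Lev and Hoessly (2026) simplify one by passing to the power $2/3$ of the variance function.

Section 2 fixes the setting, Section 3 leads up to the theorem, and Section 4 comments on its scope. Two calculations are carried out in the appendix.

## 2. Set-Up

Let $h$ be a measure on $\mathbb R$ that is not concentrated at one point, and let the outcome space $\mathcal X\subseteq\mathbb R$ satisfy $h(\mathbb R\setminus\mathcal X)=0$. Put
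$$
A(\theta)=\ln\int e^{\theta x}\,dh(x),\qquad \Theta_{\rm full}=\{\theta: A(\theta)<\infty\}.
$$
A *natural exponential family* consists of the densities $p_\theta(x)=e^{\theta x-A(\theta)}$ with respect to $h$, for $\theta\in\Theta$. Here $\Theta$ is a relatively closed subset of $\Theta_{\rm full}$ with nonempty interior. The family is *full* if $\Theta=\Theta_{\rm full}$.

We use two textbook facts (Barndorff-Nielsen, 1978). In the interior of $\Theta_{\rm full}$, the function $A$ is smooth and its derivatives are the cumulants of $p_\theta$; in particular $A''>0$. Also, $h$ is determined by the values of $A$ on any open interval on which $A$ is finite.

Write $s_n=x_1+\dots+x_n$, and let $S_n$ be the set of these sums for $x^n\in\mathcal X^n$. Define
$$
L_n(s)=\sup_{\theta\in\Theta}e^{\theta s-nA(\theta)},\qquad N_n(s)=\int L_{n+1}(s+y)\,dh(y).
$$
Thus $L_n(s_n)$ is the maximized likelihood, and SNML predicts with
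$$
p_{\rm snml}(x_{n+1}\mid x^n)=\frac{L_{n+1}(s_{n+1})}{N_n(s_n)}.
$$
Prediction starts after $m$ outcomes, where $m\ge0$ is any integer for which the strategy is well defined: $N_n$ is finite on $S_n$ for all $n\ge m$.

SNML is *exchangeable* if, for all $n>m$ and $x^n\in\mathcal X^n$, the joint density $p_{\rm snml}(x_{m+1},\dots,x_n\mid x^m)$ is symmetric in $x_{m+1},\dots,x_n$. Using an equivalent dominating measure in place of $h$ would only multiply this density by a symmetric factor.

## 3. Main Results

We express exchangeability through a one-step quantity (Lemma 1), expand that quantity (Lemma 2), check the three families (Lemma 3), and solve for the variance (Theorem 5). The classification is Theorem 6. Lemmas 2 and 3 are proved in full in the appendix, and everything else is proved where it is stated.

### 3.1 Definitions

Moving the supremum outside the integral shows that $N_n\ge L_n>0$. So for $n\ge m$ and $s\in S_n$ we may define the *one-step normalizer*
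$$
R_n(s)=N_n(s)/L_n(s).
$$

For $\theta$ in the interior of $\Theta_{\rm full}$, write
$$
\mu=A',\qquad v=A'',\qquad \rho_j=A^{(j)}/v^{j/2}
$$
for the mean, the variance and the standardized cumulants. These are functions of $\theta$, and primes on them denote derivatives in $\theta$. We set
$$
P=3\rho_4-4\rho_3^2,\qquad Q=\rho_4''/v. \tag{1}
$$

Call such a $\theta$ *attained* if $\theta\in\Theta$ and its mean $\mu$ is the average of finitely many outcomes. By repeating these outcomes we find $d>m$ such that $n\mu\in S_n$ for every positive multiple $n$ of $d$. Asymptotic statements at an attained parameter refer to $n\to\infty$ along these multiples.

### 3.2 Two Lemmas on the One-Step Normalizer

**Lemma 1.** *SNML is exchangeable if and only if, for each $n>m$, the function $R_n$ equals a constant $c_n$ on $S_n$.*

**Proof.** Multiplying the predictions gives
$$
p_{\rm snml}(x_{m+1},\dots,x_{n+1}\mid x^m)=\frac{L_{n+1}(s_{n+1})}{N_m(s_m)}\prod_{j=m+1}^{n}\frac1{R_j(s_j)}. \tag{2}
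$$
If the $R_j$ are constant, this is symmetric. Conversely, suppose it is symmetric and $n>m$. Swapping $x_n$ and $x_{n+1}$ changes no partial sum except $s_n$, so
$$
R_n(s_{n-1}+x_n)=R_n(s_{n-1}+x_{n+1}).
$$
Hence $R_n(x_1+\dots+x_n)$ does not depend on $x_n$. Being symmetric in $x_1,\dots,x_n$, it depends on none of them. ∎

The next lemma holds whether or not SNML is exchangeable.

**Lemma 2.** *Let $\theta$ be attained, with mean $\mu$, and put $\varepsilon=1/(n+1)$.*

*(a) If $\theta$ is in the interior of $\Theta$, then*
$$
R_n(n\mu)=1+\frac{\varepsilon}{2}+\frac{9+P}{24}\,\varepsilon^2+\frac{15+3P+Q}{48}\,\varepsilon^3+O(\varepsilon^4).
$$

*(b) If $\theta$ is an endpoint of an open interval disjoint from $\Theta$, then $R_n(n\mu)\le 1+q\varepsilon+O(\varepsilon^2)$ for some $q<1/2$.*

**Proof idea.** The normalizer is the expected factor by which refitting the parameter raises the likelihood after one more outcome. This factor has an expansion in $\varepsilon$ whose coefficients are polynomials in the outcome, and we take their expectations. In case (b), outcomes on one side of the mean give no local gain.

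### 3.3 The Three Families and the Main Theorem

The three families have the following standard forms, with $\alpha>0$ fixed.

| Family | Measure $h$ | $A(\theta)$ | $\Theta_{\rm full}$ |
|---|---|---|---|
| Gaussian | normal with mean $0$ and variance $\alpha$ | $\alpha\theta^2/2$ | $\mathbb R$ |
| Gamma | $\mathbf 1_{x>0}\,x^{\alpha-1}dx/\Gamma(\alpha)$ | $-\alpha\ln(-\theta)$ | $(-\infty,0)$ |
| Tweedie 3/2 | $\delta_0+\mathbf 1_{x>0}\sum_{j\ge1}\frac{\alpha^jx^{j-1}}{j!\,(j-1)!}\,dx$ | $-\alpha/\theta$ | $(-\infty,0)$ |

In the last row, $A$ is found by termwise integration. The members of this family are Poisson sums of exponential variables, and $v=2\alpha^{-1/2}\mu^{3/2}$.

**Lemma 3.** *The three full families in the table have exchangeable SNML.*

**Proof idea.** In each case $L_n$ is a constant multiple of the likelihood integrated against Jeffreys prior. Integrating out the last outcome shows that $R_n$ is constant.

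**Remark 4.** A *linear transformation* $x\mapsto ax+b$, with $a\ne0$, relabels the outcomes and turns $A(\theta)$ into $A(a\theta)+b\theta$. Multiplying $h$ by $e^{\theta_0x+c}$ relabels the parameters and turns $A(\theta)$ into $A(\theta+\theta_0)+c$. Neither operation affects fullness or exchangeability. We may therefore shift or reflect $\theta$, and add any affine function to $A$.

**Theorem 5.** *Suppose SNML is exchangeable, and let $U\subseteq\Theta$ be an open interval. Then there are constants $a,b$ such that $A''(\theta)=(a\theta+b)^{-3}$ on $U$ or $A''(\theta)=(a\theta+b)^{-2}$ on $U$.*

**Proof.** Take two attained parameters in $U$. By Lemma 1, their expansions in Lemma 2(a) both equal $c_n$ for infinitely many common values of $n$. So the two parameters have the same $P$ and the same $Q$. Attained parameters are dense in $U$, because every mean lies strictly between two outcomes, rational convex combinations of these are averages, and $A'$ is continuous and strictly increasing. By continuity, $P$ and $Q$ are constant on $U$.

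Write $v=u^{-3}$. Then $v'=-3u^{-4}u'$ and $v''=12u^{-5}(u')^2-3u^{-4}u''$, so
$$
\rho_3^2=9u(u')^2,\qquad \rho_4=12u(u')^2-3u^2u'',\qquad P=-9u^2u''.
$$
With the constant $k=P/9$, the last identity reads
$$
u''=-k/u^2.
$$
This is motion on a line under an inverse-square force. Its energy $H=(u')^2-2k/u$ is constant, since $H'=2u'(u''+k/u^2)=0$. Therefore
$$
\rho_4=12Hu+27k,\qquad Q=u^3\rho_4''=-12\,kH\,u.
$$
If $kH\ne0$, constancy of $Q$ makes $u$ constant, which forces $k=0$. Hence $kH=0$.

If $k=0$, then $u$ is affine, which is the first alternative. If $H=0$, then
$$
(u^{3/2})''=\tfrac34u^{-1/2}\big((u')^2+2uu''\big)=\tfrac34u^{-1/2}H=0,
$$
so $u^{3/2}$ is affine, which is the second. ∎

**Theorem 6** (Bartlett et al., 2013)**.** *A one-dimensional natural exponential family has exchangeable SNML if and only if it is one of the following:*

- *a full Gaussian location family with fixed positive variance;*
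- *a full Gamma family with fixed shape, or a linear transformation of one;*
- *a full Tweedie family of order 3/2, or a linear transformation of one.*

**Proof.** These families have exchangeable SNML by Lemma 3 and Remark 4.

Conversely, suppose SNML is exchangeable, and apply Theorem 5 on some open interval $U\subseteq\Theta$. If $a=0$, then $A''$ is a constant $\alpha>0$ on $U$. Otherwise we shift and, if necessary, reflect $\theta$ so that $U\subseteq(-\infty,0)$ and $A''$ equals $\alpha/\theta^2$ or $-2\alpha/\theta^3$ on $U$, with $\alpha>0$. After adding an affine function, $A$ agrees on $U$ with one of the rows of the table. So $h$ is the measure in that row.

It remains to prove that the family is full. In each row, $\Theta_{\rm full}$ is an open interval, and $h$ has a positive Lebesgue density on the open interval of means. Thus $\mathcal X$ contains almost every point of the latter interval, and every mean is the midpoint of two outcomes. So every $\theta\in\Theta$ is attained, and $n\mu\in S_n$ for all even $n$.

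If $\Theta\ne\Theta_{\rm full}$, some component of the open set $\Theta_{\rm full}\setminus\Theta$ has an endpoint in $\Theta$. At that endpoint, Lemma 2(b) gives $c_n\le1+q\varepsilon+O(\varepsilon^2)$ with $q<1/2$. At a point of $U$, Lemma 2(a) gives $c_n=1+\varepsilon/2+O(\varepsilon^2)$ along the same sequence of $n$. This is a contradiction. ∎

## 4. Discussion

The link with horizon independence can be read off from (2). When the $R_j$ are constant, the SNML density given $x^m$ is proportional to the maximized likelihood, so it is the CNML density for every horizon. Conversely, the CNML density is always symmetric. For the three families, identity (6) below shows that this common strategy is also Bayesian prediction with Jeffreys prior.

The proof of necessity does not assume that $\Theta$ is an interval, that the family is steep, or that any Jeffreys posterior is proper. Theorem 5 also uses less than exact exchangeability. Its conclusion holds as soon as $R_n(n\mu_1)-R_n(n\mu_2)=o(n^{-3})$ for the means $\mu_1,\mu_2$ of any two attained parameters in $U$.

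Lemma 1 holds in any dimension. The energy argument is specific to one parameter, and we make no claim about the multidimensional classification.

## Appendix

**Proof of Lemma 2.** Let $X\sim p_\theta$, and put
$$
Z=\frac{X-\mu}{\sqrt v},\qquad K(t)=\ln\mathbb E\,e^{tZ},\qquad T=\{t:\theta+t/\sqrt v\in\Theta\}.
$$
Explicitly, $K(t)=A(\theta+t/\sqrt v)-A(\theta)-t\mu/\sqrt v$. Since $A$ is convex and $A'(\theta)=\mu$, the supremum defining $L_n(n\mu)$ is reached at $\theta$. Dividing $L_{n+1}(n\mu+y)$ by $L_n(n\mu)p_\theta(y)$ and integrating against $p_\theta\,dh$ therefore gives
$$
R_n(n\mu)=\mathbb E\sup_{t\in T}e^{tZ-(n+1)K(t)}. \tag{3}
$$

*Restriction to small $t$.* Choose $\delta>0$ with $\mathbb E\,e^{2\delta|Z|}<\infty$. In case (a), take it so small that $[-\delta,\delta]\subseteq T$. In case (b), assume by reflection that the missing interval lies to the right of $\theta$, and take $\delta$ so small that $T\cap(0,\delta]=\emptyset$.

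The convex function $K$ has its unique minimum $K(0)=0$, so there is $\eta>0$ with $K(t)\ge\eta$ for $|t|>\delta$. These values of $t$ contribute at most $e^{-(n-d)\eta}R_d(d\mu)$ to (3), with $d$ as in Section 3.1. Up to an exponentially small error, we may thus restrict (3) to $|t|\le\delta$.

*Expansion.* The supremum over all of $[-\delta,\delta]$ is $e^g$, where
$$
g=\psi(\varepsilon Z)/\varepsilon,\qquad \psi(z)=\max_{|t|\le\delta}\,\big(tz-K(t)\big).
$$
We have $0\le\psi(z)\le\delta|z|$, and hence $0\le g\le\delta|Z|$. Near zero, $\psi'$ is the inverse function of $K'(t)=t+\rho_3t^2/2+\rho_4t^3/6+O(t^4)$. Inverting and integrating,
$$
\psi(z)=\frac{z^2}{2}-\frac{\rho_3z^3}{6}+\frac{(3\rho_3^2-\rho_4)z^4}{24}+O(|z|^5). \tag{4}
$$
The remainder bound holds on the whole real line, because $\psi$ grows at most linearly. Substituting (4) into $e^g=1+g+g^2/2+g^3/6+O(g^4e^g)$ gives
$$
e^g=1+\frac{\varepsilon}{2}Z^2+\frac{\varepsilon^2}{24}\big(3Z^4-4\rho_3Z^3\big)+\frac{\varepsilon^3}{48}\big(Z^6-4\rho_3Z^5+(6\rho_3^2-2\rho_4)Z^4\big)+O\big(\varepsilon^4e^{2\delta|Z|}\big). \tag{5}
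$$
The implied constant is independent of $\varepsilon$ and $Z$, since the error is at most $\varepsilon^4e^{\delta|Z|}$ times a fixed polynomial in $|Z|$.

*Part (a).* Take expectations in (5), using $\mathbb EZ^2=1$ and the moment–cumulant relations
$$
\mathbb EZ^3=\rho_3,\quad \mathbb EZ^4=\rho_4+3,\quad \mathbb EZ^5=\rho_5+10\rho_3,\quad \mathbb EZ^6=\rho_6+15\rho_4+10\rho_3^2+15.
$$
The coefficient of $\varepsilon^2/24$ is $9+P$, and that of $\varepsilon^3/48$ is
$$
15+3P+\big[\rho_6-4\rho_3\rho_5+(6\rho_3^2-2\rho_4)\rho_4\big].
$$
The bracket equals $Q$, because the product rule applied to $\rho_4=v''\cdot v^{-2}$ gives
$$
\frac{\rho_4''}{v}=\frac{v''''}{v^3}-4\,\frac{v'v'''}{v^4}+\Big(6\,\frac{(v')^2}{v^3}-2\,\frac{v''}{v^2}\Big)\frac{v''}{v^2}.
$$

*Part (b).* The restricted supremum now involves only $t\le0$, and it includes $t=0$. It equals $1$ when $Z\ge0$, and it is at most $e^g$ when $Z<0$. By (5), the claim holds with $q=\frac12\mathbb E[Z^2\mathbf 1_{Z<0}]$. Since $Z$ has mean $0$ and variance $1$, it is positive with positive probability, so $q<1/2$. ∎

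**Proof of Lemma 3.** In the three rows of the table, let $w(\theta)$ be $1$, $|\theta|^{-1}$ and $|\theta|^{-3/2}$, respectively. This is Jeffreys prior $\sqrt{A''}$ up to a constant. For $n\ge1$, the set $D$ on which $L_n$ is finite is $\mathbb R$, $(0,\infty)$ and $[0,\infty)$, respectively. We claim that there are constants $0<C_n<\infty$ with
$$
\int_{\Theta_{\rm full}}e^{\theta s-nA(\theta)}w(\theta)\,d\theta=C_nL_n(s)\qquad(s\in D). \tag{6}
$$

Put $\beta=n\alpha$. In the Gaussian case, $L_n(s)=e^{s^2/(2\beta)}$ and the integral is $\sqrt{2\pi/\beta}\,e^{s^2/(2\beta)}$. In the Gamma case, $L_n(s)=(\beta/e)^\beta s^{-\beta}$ and the integral is $\Gamma(\beta)s^{-\beta}$.

In the Tweedie case, $L_n(s)=e^{-2r}$ with $r=\sqrt{\beta s}$. The substitution $\theta=-\beta/y^2$ turns the integral into $2\beta^{-1/2}e^{-2r}I$, where
$$
I=\int_0^\infty e^{-(y-r/y)^2}\,dy.
$$
For $r=0$ we have $2I=\sqrt\pi$. For $r>0$ we use the classical Cauchy–Schlömilch device. Adding to $I$ its image under $y\mapsto r/y$ gives
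$$
2I=\int_0^\infty e^{-(y-r/y)^2}\Big(1+\frac r{y^2}\Big)dy=\int_{-\infty}^\infty e^{-z^2}dz=\sqrt\pi.
$$
This proves (6).

If $s\in D$, then $s+y\in D$ for $h$-almost every $y$. Apply (6) with $n+1$ and $s+y$, and integrate over $y$. Tonelli's theorem and $\int p_\theta\,dh=1$ give $C_{n+1}N_n(s)=C_nL_n(s)$. Thus SNML is well defined on the outcome space $D$ with $m=1$, and $R_n=C_n/C_{n+1}$ wherever it is defined. Lemma 1 completes the proof. ∎

## References

S. K. Bar-Lev, D. Bshouty and G. Letac (2002). Normal, gamma and inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests coincide. *Annals of Statistics* 30, 1524–1534.

S. K. Bar-Lev and L. Hoessly (2026). Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

O. Barndorff-Nielsen (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

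P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati and W. Kotłowski (2013). Horizon-independent optimal prediction with log-loss in exponential families. *COLT*, 639–661. arXiv:1305.4324.

P. Blæsild and J. L. Jensen (1985). Saddlepoint formulas for reproductive exponential models. *Scandinavian Journal of Statistics* 12.

H. E. Daniels (1980). Exact saddlepoint approximations. *Biometrika* 67, 59–63.

P. Grünwald (2007). *The Minimum Description Length Principle*. MIT Press.

P. Harremoës (2018). Statistical inference and exact saddle point approximations. arXiv:1805.02234.

F. Hedayati and P. Bartlett (2012a). Exchangeability characterizes optimality of sequential normalized maximum likelihood and Bayesian prediction with Jeffreys prior. *AISTATS*, 504–510.

F. Hedayati and P. Bartlett (2012b). The optimality of Jeffreys prior for online density estimation and the asymptotic normality of maximum likelihood estimators. *COLT*.

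W. Kotłowski and P. Grünwald (2011). Maximum likelihood vs. sequential normalized maximum likelihood in on-line density estimation. *COLT*, 457–476.

C. N. Morris (1982). Natural exponential families with quadratic variance functions. *Annals of Statistics* 10, 65–80.

Y. Ollivier (2015). Laplace's rule of succession in information geometry. arXiv:1503.04304.

J. Rissanen and T. Roos (2007). Conditional NML universal models. *Information Theory and Applications Workshop*.

Y. M. Shtarkov (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.

E. Takimoto and M. Warmuth (2000). The last-step minimax algorithm. *ALT*.
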